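# The Price of Coupled Transitions in Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online self-play in episodic two-player zero-sum Markov games with adversarial rewards and a shared budget. For players with independent transitions and action sets $A$ and $B$, Ding et al. (2023) obtain regret and constraint violation of order $\sqrt{(|A|+|B|)T}$ over $T$ episodes. We show that this guarantee cannot be extended to any fixed amount of coupling between the transitions. If the transitions are within total variation $\kappa$ of independent ones and the constraint has Slater slack $\xi$, then any regret bound $R$ and violation bound $V$ satisfy
$$R^2(V+\xi R)=\Omega\big(\kappa(|A|+|B|)T^2\big).$$
In particular, $\sqrt T$ regret forces linear violation. This holds even in three-step games whose unique equilibrium is safe and consists of dominant policies. We also give an algorithm that matches the trade-off. For fixed state spaces and horizon, and $T\ge|A||B|/\kappa^2$, the minimax rate of regret and violation is
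$$\tilde\Theta\Big(\sqrt{|A||B|T}+\big(\kappa(|A|+|B|)\big)^{1/3}T^{2/3}\Big).$$

## 1 Introduction

In safe reinforcement learning (RL), an agent explores an unknown environment while keeping its use of some resource within a budget. For a single agent in a tabular Markov decision process (MDP), the budget does not change the rate of learning: regret and violation can both be $\tilde O(\sqrt T)$ (Efroni et al., 2020; Qiu et al., 2020). Competition does not change the rate either, since self-play in unconstrained zero-sum Markov games (MGs) has $\tilde O(\sqrt T)$ regret (Bai and Jin, 2020; Liu et al., 2021).

Ding et al. (2023) combine the two settings. Their players compete for reward and share one budget, and each player controls a separate Markov chain. They prove $\tilde O((|X|+|Y|)L\sqrt{(|A|+|B|)T})$ regret and violation, where $X,Y$ are the state spaces and $L$ is the horizon. They leave open lower bounds and safe exploration in other models of constrained MGs.

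Independence of the chains might appear to be only a device for making the problem convex. We show that it determines the statistical rate. Regret compares each played policy with an alternative policy of the *opponent*. Comparing two safe pairs $(\pi,\mu)$ and $(\pi',\mu')$ therefore requires the rewards of the cross pairs $(\pi,\mu')$ and $(\pi',\mu)$. With independent chains, the two safe pairs already reveal these rewards. With coupled chains, the cross pairs must be played, and both may be unsafe.

**Contribution.** We keep the feedback, additive constraint, regret and violation of Ding et al., and allow the transitions to be $\kappa$-close to independent.

- We prove the trade-off $R^2(V+\xi R)=\Omega(\kappa(|A|+|B|)T^2)$ for all algorithms. The hard games have known, fixed rewards and utilities. In them the regret equals the usual cumulative duality gap, so the bound also applies to that measure.
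- We give an algorithm that matches the trade-off under adversarial rewards. For $T\ge|A||B|/\kappa^2$, this determines the optimal dependence on $T$, $\kappa$, $\xi$, $|A|$ and $|B|$ up to logarithms. We do not determine the dependence on the state spaces or the horizon, and the algorithm is efficient only for fixed state spaces.

For games of fixed size the minimax rate is $\tilde\Theta(\sqrt T+\kappa^{1/3}T^{2/3})$. Thus the $\tilde O(\sqrt T)$ guarantee extends exactly as far as $\kappa=\tilde O(T^{-1/2})$.

**Related Work.** The closest work is Ding et al. (2023). For a single agent, the optimal regret with adversarial losses is now known (Li and Tsuchiya, 2026). So is the cost of zero violation, which has leading order $\sqrt T/\xi$ (Stradi et al., 2025; Zuo and Stradi, 2026). These rates all have exponent $1/2$.

Yu et al. (2021) and Xiong et al. (2023) study constrained games in which one player must meet the constraint against every opponent. That requirement excludes unsafe cross pairs. Chen et al. (2022) study constrained correlated equilibria, and Alatur et al. (2023) study constrained potential games. Akash and Gajane (2026) give a $T^{2/3}$ upper bound for explore-then-commit in matrix games with a constraint on one player, and suggest that $\sqrt T$ may be attainable there. We know of no published result showing that a budget changes the exponent of $T$ in episodic tabular self-play. Appendix A credits the techniques we use.

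## 2 Problem Setup

The min-player has states $X=X_0\cup\dots\cup X_L$ and actions $A$. The max-player has states $Y=Y_0\cup\dots\cup Y_L$ and actions $B$. The first and last layers are singletons, and $|A|,|B|\ge2$. We write
$$S:=\sum_{\ell=0}^{L-1}|X_\ell||Y_\ell|\ \ge L,\qquad N:=|A|+|B|.$$
The joint state $s=(x,y)$ moves from one layer to the next under an unknown kernel $P(\cdot\mid s,a,b)$. We call $P$ **$\kappa$-coupled** if there are kernels $P_1,P_2$ such that
$$\mathrm{TV}\big(P(\cdot\mid x,y,a,b),\ P_1(\cdot\mid x,a)\otimes P_2(\cdot\mid y,b)\big)\le\kappa\quad\text{for all }x,y,a,b.$$
The case $\kappa=0$ is the model of Ding et al., and $\kappa=1$ allows every kernel.

The rewards $r^t(x,y,a,b)\in[0,1]$ form an arbitrary sequence fixed in advance. The utility functions $g^t(x,a),h^t(y,b)\in[0,1]$ are i.i.d. across episodes, independent of the transitions, and have means $g,h$. In episode $t$, a possibly randomized learner chooses both policies $\pi^t(a\mid x)$ and $\mu^t(b\mid y)$. It then observes both trajectories and the functions $r^t,g^t,h^t$.

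For a pair $z=(\pi,\mu)$, the occupancy measure $q^z(u)$ is the probability of visiting the triple $u=(s,a,b)$. The expected total reward and utilities are
$$J^t(z):=\langle q^z,r^t\rangle,\qquad C^t(z):=\langle q^z,g^t+h^t\rangle,\qquad C(z):=\langle q^z,g+h\rangle.$$
A pair is *feasible* if $C(z)\le\beta$, where $\beta$ is a known budget.

**Learning Performance.** A *constrained Nash equilibrium* in hindsight is a feasible pair $(\pi^\star,\mu^\star)$ at which neither player can improve $\sum_tJ^t$ by a feasible unilateral deviation. Following Ding et al., we define
$$\mathrm{Regret}(T):=\sum_{t=1}^T\big(J^t(\pi^t,\mu^\star)-J^t(\pi^\star,\mu^t)\big),\qquad
\mathrm{Violation}(T):=\Big[\sum_{t=1}^T\big(C^t(\pi^t,\mu^t)-\beta\big)\Big]_+.$$

**Assumption 1 (Feasibility).** Some pair $\bar z$ has $C(\bar z)\le\beta-\xi$, where $\xi\in(0,1]$.

Fix the state and action spaces and $T,\kappa,\xi$. A pair of nonnegative numbers $(R,V)$ is **attainable** if some algorithm has the following guarantee. For every $\kappa$-coupled game satisfying Assumption 1, and each of its constrained Nash equilibria, with probability at least $3/4$ we have $\mathrm{Regret}(T)\le R$ and $\mathrm{Violation}(T)\le V$.

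Our results do not depend on how an equilibrium is selected. The upper bound holds against every feasible comparator. The lower bound uses only **plain** games, which have three properties:

- The reward and utility functions are deterministic and the same in every episode.
- The constrained Nash equilibrium is unique, up to choices that affect neither reward nor utility.
- Both equilibrium policies are dominant in the unconstrained game.

In a plain game, each term of the regret is the duality gap $\max_\mu J(\pi^t,\mu)-\min_\pi J(\pi,\mu^t)$.

## 3 Hard Games and Proposed Algorithm

**A Three-Step Game.** Two matrices $c,m\in[0,1]^{A\times B}$ define a game $\mathsf G(c,m)$. Fix an action $1\in A$.

- At step 0, the min-player either *spends*, by playing action 1, or *saves*, by playing any other action. Spending has utility $\xi$ and reward 0. Saving has utility 0 and reward 1. The next states are fixed.
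- At step 1, the players choose $(a,b)$. The max-player's next state is a pair of independent bits $i\sim\mathrm{Ber}(c(a,b))$ and $j\sim\mathrm{Ber}(m(a,b))$. The min-player's next state is fixed.
- At step 2, the max-player's utility is $i$ and the reward is $j$.

All other rewards and utilities are zero, and all other transitions go to fixed states. Let $\sigma$ be the probability of saving, and let $p_1,p_2$ be the action distributions at step 1. Then
$$J=\sigma+m(p_1,p_2),\qquad C=\xi(1-\sigma)+c(p_1,p_2).\tag{1}$$
We set $\beta=\xi+\min c$, so Assumption 1 holds.

The smallest hard example has rows $A=\{1,2\}$, columns $B=\{0,1,2\}$, and
$$c=\frac\kappa2\begin{pmatrix}0&0&1\\0&1&0\end{pmatrix},\qquad
m_1=\frac12+\epsilon\begin{pmatrix}0&0&0\\0&1&0\end{pmatrix},\qquad
m_2=\frac12+\epsilon\begin{pmatrix}0&0&1\\0&0&0\end{pmatrix}.$$
In $\mathsf G(c,m_k)$, the pair $(k,k)$ is safe and dominant. The two games differ only at unsafe pairs. Regret well below $\epsilon T$ requires identifying $k$, which takes about $\epsilon^{-2}$ unsafe plays and therefore about $\kappa\epsilon^{-2}$ extra utility. Saving recovers only $\xi$ utility per unit of regret. Appendix B makes this argument precise, extends it to more actions, and makes the equilibrium unique.

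**Estimation of Confidence Bounds.** The algorithm maintains a distribution on the set $\mathcal Z$ of deterministic policy pairs. Functions on $\mathcal Z$ are extended to distributions by averaging. Every stochastic pair is equivalent to a product distribution on $\mathcal Z$, obtained by drawing each state's action in advance.

Let $n_t(u)$ be the number of visits to $u$ before episode $t$. Let $\hat P_t$ be the empirical kernel, chosen arbitrarily at unvisited triples. Let $\bar g_t,\bar h_t$ be the empirical utility means, set to zero for $t=1$. Write $\hat q_t^z$ for the occupancy measure of $z$ under $\hat P_t$, and define
$$\iota:=S\log(T+1)+\log\frac{3S|A||B|T}{\delta},\qquad e_t(u):=\min\Big\{2,\frac{\iota}{n_t(u)}\Big\},\qquad \hat{\mathcal E}_t(z):=\langle\hat q_t^z,e_t\rangle.$$
The estimated utility and its confidence width are
$$\hat C_t(z):=\langle\hat q_t^z,\bar g_t+\bar h_t\rangle,\qquad \omega_t(z):=2L\sqrt{L\hat{\mathcal E}_t(z)}+2L\sqrt{\iota/t}.$$
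A pair $z\in\mathcal Z$ prescribes one triple at each nonterminal joint state. On these $S$ triples we define the occupancy width
$$D_t^z(u):=\min\Big\{1,\ 2\sqrt{L\hat{\mathcal E}_t(z)\,\hat q_t^z(u)}+L\hat{\mathcal E}_t(z)\Big\},$$
and we set $D_t^z(u)=0$ elsewhere.

**Mirror Descent with Occasional Cross Play.** For a distribution $\rho$ on $\mathcal Z$, let $\rho^\times=\rho^{(1)}\otimes\rho^{(2)}$ be the product of its marginals. Drawing from $\rho^\times$ gives the same expected regret as drawing from $\rho$, and it reveals the rewards of cross pairs. It uses at most $2L^2\kappa$ more utility. The algorithm does so with probability $\gamma$.

> **Algorithm 1 (Cross-Play Mirror Descent).**
> **Input:** $\gamma\in(0,1/2]$, $\alpha\in[0,\xi]$, $\delta\in(0,1)$ and $\eta,\chi>0$. Let $\tilde\rho_1$ be uniform on $\mathcal Z$.
>
> For $t=1,\dots,T$:
>
> 1. Let $\rho_t$ minimize $\mathrm{KL}(\rho\,\|\,\tilde\rho_t)$ subject to $\hat C_t(\rho)-\omega_t(\rho)\le\beta-\alpha$. If no such $\rho$ has finite divergence, let $\rho_t=\tilde\rho_t$.
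> 2. Draw $(\tilde\pi,\tilde\mu)\sim\rho_t^\times$ and $I_t\sim\mathrm{Ber}(\gamma)$ independently. If $I_t=1$, play $(\tilde\pi,\tilde\mu)$. Otherwise, play an independent draw from $\rho_t$.
> 3. Set $\tilde\rho_{t+1}(z)\propto\rho_t(z)e^{\eta G_t(z)}$, with $G_t$ given by (2).

To define $G_t$, we drop the index $t$ from the estimates. Let $\hat v^z$ be the value function of $z$ for the reward $r^t$ and kernel $\hat P$, and let $\hat J(z):=\hat v^z(s_0)$. Let $u_\ell=(s_\ell,a_\ell,b_\ell)$ be the observed triples. For a distribution $\nu$ on $\mathcal Z$, define a weight, a correction and a bonus:
$$\begin{aligned}
w^{z,\nu}(u)&:=\frac{\hat q^z(u)}{\hat q^\nu(u)+D^\nu(u)+\chi},\\
K(z,\nu)&:=\frac{I_t}{\gamma}\sum_{\ell=0}^{L-1}w^{z,\nu}(u_\ell)\Big(\hat v^z(s_{\ell+1})-(\hat P\hat v^z)(u_\ell)\Big),\\
W(z,\nu)&:=L\sum_u\big(D^z(u)+2w^{z,\nu}(u)D^\nu(u)\big)\sqrt{e(u)}+2L\chi\sum_uw^{z,\nu}(u).
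\end{aligned}$$
For $z=(\pi,\mu)$, put $z^+=(\tilde\pi,\mu)$ and $z^-=(\pi,\tilde\mu)$. Let $\nu^\pm$ be the law of $z^\pm$ when $z\sim\rho_t$ and $(\tilde\pi,\tilde\mu)$ is held fixed. The gain is
$$G_t(z):=\hat J(z^+)-\hat J(z^-)+K(z^+,\nu^+)-K(z^-,\nu^-)+W(z^+,\nu^+)+W(z^-,\nu^-).\tag{2}$$
The correction $K$ removes the first-order error of the empirical model. This is why the leading regret term below depends on $|A|+|B|$ rather than $|A||B|$.

## 4 Performance Limits and Guarantees

**Theorem 1 (Lower Bound).** Let $L\ge3$, $|X_2|,|Y_2|\ge4$, $T\ge\max(|A|,|B|)\ge3$, $\kappa\in[0,1]$ and $\xi\in(0,1]$. There is an absolute constant $c_0\in(0,1)$ such that every attainable $(R,V)$ satisfies $R\ge c_0\sqrt{NT}$ and
$$V+\xi R\ \ge\ c_0\left(\frac{\kappa NT^2}{R^2}+\min\Big\{\kappa T,\sqrt{|A||B|T}\Big\}+\sqrt{NT}\right).$$
This holds even if the guarantee is required only for plain games, and the learner knows the reward and utility functions in advance.

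The $\sqrt{NT}$ terms are standard single-agent bounds. The other two come from coupling. In the hard games, every relevant action is taken before any random transition. The theorem therefore also holds when both players observe the joint state.

**Theorem 2 (Regret Bound and Constraint Violation).** Let $P$ be $\kappa$-coupled and let Assumption 1 hold. Run Algorithm 1 with
$$\eta=\min\Big\{\frac1{30SL},\sqrt{\frac{\gamma}{SL^2NT}}\Big\},\qquad\chi=\frac{4\eta L^2}{\gamma}.$$
With probability at least $1-6\delta$, for all feasible comparators simultaneously,
$$\begin{aligned}
\mathrm{Regret}(T)&\le\tilde O\Big(LS^{3/2}\sqrt{NT/\gamma}+L^4S^3|A||B|/\gamma\Big)+2L\alpha T/\xi,\\
\mathrm{Violation}(T)&\le\Big[\tilde O\big(L^{5/2}S\sqrt{|A||B|T}\big)+2L^2\kappa\gamma T-\alpha T\Big]_+.
\end{aligned}$$
Here $\tilde O$ hides powers of $\log(S|A||B|T/\delta)$.

**Corollary 3 (Optimal Trade-off).** Under the hypotheses of Theorem 1, suppose that $\kappa^2T\ge|A||B|$. There is a factor $\theta$, polynomial in $S$, $L$ and $\log(|A||B|T)$, with the following properties.

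(a) Consider the conditions
$$R\ge\sqrt{NT}\qquad\text{and}\qquad V+\xi R\ge\sqrt{|A||B|T}+\frac{\kappa NT^2}{R^2}.\tag{3}$$
If $(R,V)$ is attainable, then $(R/c_0,V/c_0)$ satisfies (3). Conversely, if $(R,V)$ satisfies (3) and $\theta R\le T/\min(|A|,|B|)$, then $(\theta R,\theta V)$ is attainable.

(b) The infimum of all $R$ for which $(R,R)$ is attainable is within a factor $\theta$ of
$$\sqrt{|A||B|T}+(\kappa N)^{1/3}T^{2/3}.$$

If the factors may also depend on $|A|$ and $|B|$, both statements hold for every $\kappa\in[0,1]$.

For fixed sizes, fixed $\kappa>0$ and large $T$, the corollary gives the following rates up to logarithms.

| Requirement | Optimal guarantee |
|---|---|
| Regret of order $\sqrt T$ | Violation $\kappa T$ |
| Equal regret and violation | Both $\kappa^{1/3}T^{2/3}$ |
| Zero violation, fixed $\xi$ | Regret $(\kappa/\xi)^{1/3}T^{2/3}$ |
| Violation of order $\sqrt T$, uniformly in $\xi$ | Regret $\kappa^{1/2}T^{3/4}$ |

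## 5 Concluding Remarks

A budget and jointly controlled transitions are each compatible with $\sqrt T$ learning in zero-sum games. Together they force a $T^{2/3}$ rate, even when the equilibrium itself is safe. Restrictions on the transitions, such as the independence assumed by Ding et al., are therefore needed for statistical reasons as well as computational ones.

The optimal dependence on the state spaces and the horizon remains open, as does the dependence on the action sets when $0<\kappa^2T<|A||B|$. Algorithm 1 enumerates up to $(|A||B|)^S$ policy pairs. It would be useful to identify classes of coupled games in which the trade-off can be attained efficiently.

## References

- S. Akash and P. Gajane. Fairness in two-player zero-sum games with bandit feedback. arXiv:2606.01159, 2026.
- P. Alatur, G. Ramponi, N. He, and A. Krause. Provably learning Nash policies in constrained Markov potential games. arXiv:2306.07749, 2023.
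- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Y. Bai and C. Jin. Provable self-play algorithms for competitive reinforcement learning. *ICML*, 2020.
- N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- Z. Chen, S. Ma, and Y. Zhou. Finding correlated equilibrium of constrained Markov game: A primal-dual approach. *NeurIPS*, 2022.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- D. Ding, X. Wei, Z. Yang, Z. Wang, and M. R. Jovanović. Provably efficient generalized Lagrangian policy optimization for safe multi-agent reinforcement learning. *L4DC*, 2023. arXiv:2306.00212.
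- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.
- M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 2012.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
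- S. Qiu, X. Wei, Z. Yang, J. Ye, and Z. Wang. Upper confidence primal-dual reinforcement learning for CMDP with adversarial loss. *NeurIPS*, 2020.
- F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025.
- N. Xiong, Y. Du, and L. Huang. Provably safe reinforcement learning with step-wise violation constraints. arXiv:2302.06064, 2023.
- T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. *ICML*, 2021.
- Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Supplementary Materials

## A Related Work

That costly observations lead to a $T^{2/3}$ rate is familiar from label-efficient prediction and partial monitoring (Cesa-Bianchi et al., 2005, 2006). Our construction shows that this situation arises in tabular self-play with fully observed trajectories. The change-of-measure argument follows Auer et al. (2002).

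Algorithm 1 combines several known ideas:

- Comparing a distribution with an independent copy of itself is used in dueling bandits (Dudík et al., 2015).
- Projection onto optimistic constraints appears in Stradi et al. (2025), and budget tightening in Mahdavi et al. (2012).
- The correction $K$ is a doubly robust estimator (Jiang and Li, 2016). Li and Tsuchiya (2026) use a related temporal-difference correction in adversarial MDPs.
- The denominator of $w$ uses upper occupancy bounds (Jin et al., 2020) and implicit exploration (Neu, 2015). The last term of $W$ plays the role of the Exp3.P bonus (Auer et al., 2002).

## B Proof of Theorem 1

Exchanging the players and replacing $r$ by $1-r$ preserves regret and violation. We may therefore assume $|B|\ge|A|$, so that $|B|\ge3$ and $|B|\ge N/2$. Fix an algorithm that attains $(R,V)$ on plain games.

Call $(c,m)$ *admissible*, with target $(a^\star,b^\star)$ and hub $b^\circ\in B$, if all entries of $m$ lie in $[1/2,3/4]$ and the following hold. The hub may equal $b^\star$.

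1. $m(a^\star,b)\le m(a,b)\le m(a,b^\star)$ for all $a,b$.
2. $c(a,b^\circ)\le c(a,b)$ and $m(a,b^\circ)\ge m(a,b)$ for all $a$ and all $b\notin\{b^\star,b^\circ\}$.
3. $c(a^\star,b^\star)=c(a^\star,b^\circ)=\min c$.
4. Either $(\max c-\min c)+(\max m-\min m)<\kappa$, or neither matrix depends on $a$.

**Lemma 4.** If $(c,m)$ is admissible, then in $\mathsf G(c,m)$, with probability at least $3/4$,
$$\sum_t\big(m(p_1^t,b^\star)-m(a^\star,p_2^t)\big)\le R\quad\text{and}\quad\sum_t\big(c(p_1^t,p_2^t)-\min c\big)\le V+\xi R.\tag{4}$$

*Proof.* For small $\zeta>0$, let
$$m^\zeta(a,b):=m(a,b)+\zeta\big(\mathbb 1\{a\ne a^\star\}-\mathbb 1\{b\ne b^\star\}-\mathbb 1\{b\notin\{b^\star,b^\circ\}\}\big).$$
If neither matrix depends on $a$, omit the first indicator. In that case $p_1$ is irrelevant and the transitions are independent. Otherwise, compare the kernel with the one given by constant matrices. Condition 4 then shows that $\mathsf G(c,m^\zeta)$ is $\kappa$-coupled for small $\zeta$.

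We check that this game is plain. By (1) and condition 1, the choices $\sigma=0$, $p_1=a^\star$ and $p_2=b^\star$ are dominant. They have $C=\beta$, so they form a constrained Nash equilibrium.

Now take any constrained Nash equilibrium, and consider these deviations in order.

- The max-player moves all mass outside $\{b^\star,b^\circ\}$ to $b^\circ$. By condition 2, this does not increase $C$, and it strictly increases $J$ if any mass moves. Hence $p_2$ is supported on $\{b^\star,b^\circ\}$.
- The min-player replaces $p_1$ by $a^\star$. This is feasible by condition 3. By condition 1 and the perturbation, it strictly decreases $J$ unless $p_1=a^\star$ or $p_1$ is irrelevant.
- The max-player replaces $p_2$ by $b^\star$. This is now feasible by condition 3, and strictly profitable unless $p_2=b^\star$.
- The min-player sets $\sigma=0$. This now gives $C=\beta$, and is strictly profitable unless $\sigma=0$.

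Thus the equilibrium is unique, and the algorithm's guarantee applies.

The regret of episode $t$ is at least $\sigma_t+m(p_1^t,b^\star)-m(a^\star,p_2^t)$, and the last difference is nonnegative. So $\mathrm{Regret}(T)\le R$ implies the first inequality of (4), as well as $\sum_t\sigma_t\le R$. By (1),
$$C(\pi^t,\mu^t)-\beta=c(p_1^t,p_2^t)-\min c-\xi\sigma_t.$$
Hence $\mathrm{Violation}(T)\le V$ then implies the second inequality.

The event (4) therefore has probability at least $3/4$ in $\mathsf G(c,m^\zeta)$. This event does not depend on $\zeta$. The laws of the interaction in $\mathsf G(c,m^\zeta)$ and $\mathsf G(c,m)$ differ by at most $2\zeta T$ in total variation. Let $\zeta\to0$. ∎

**Lemma 5.** Consider two games of the above form with a common budget, indexed by $0$ and $k$. Suppose they differ only in one matrix and only on a set $E_k\subseteq A\times B$, where entries $1/2$ in game $0$ become $1/2\pm\epsilon$ in game $k$, with $\epsilon\le1/4$. Put $T_k:=\sum_t(p_1^t\otimes p_2^t)(E_k)$. For every algorithm and every event $F$,
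$$\mathbb P_k(F)\le\mathbb P_0(F)+\epsilon\sqrt{2\,\mathbb E_0T_k}.$$

*Proof.* The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=-\frac12\log(1-4\epsilon^2)\,\mathbb E_0T_k\le4\epsilon^2\,\mathbb E_0T_k$. Apply Pinsker's inequality. ∎

**The Square-Root Terms.** Let $E_1,\dots,E_d$ partition $A\times B$ into columns or into single pairs, so $d\ge3$. Let $0<\epsilon\le\frac14\min\{1,\sqrt{d/T}\}$. We use two families:
$$\text{(i)}\quad c_k=\tfrac12-\epsilon\mathbb 1_{E_k},\ \ m_k=\tfrac12;\qquad\qquad\text{(ii)}\quad c_k=\tfrac12,\ \ m_k=\tfrac12+\epsilon\mathbb 1_{E_k}.$$
Family (ii) is used only with columns. Choose any target in $E_k$, and take $b^\circ=b^\star$. These games are admissible, provided $\epsilon<\kappa$ in the case of single pairs.

Let game $0$ have $c=m=1/2$ and the same budget as the family. The events $\{T_k>T/2\}$ are disjoint, and $\sum_kT_k=T$. Lemma 5 and Jensen's inequality give
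$$\frac1d\sum_k\mathbb P_k(T_k>T/2)\le\frac1d+\epsilon\sqrt{\frac{2T}d}\le\frac13+\frac{\sqrt2}4<\frac34.$$
So for some $k$, both (4) and $T_k\le T/2$ hold with positive probability.

In family (i), the second sum in (4) is $\epsilon(T-T_k)$, so $V+\xi R\ge\epsilon T/2$. In family (ii), the first sum is $\epsilon(T-T_k)$, so $R\ge\epsilon T/2$. Take $\epsilon=\frac14\sqrt{|B|/T}$ for columns. For single pairs and $\kappa>0$, take $\epsilon=\frac14\min\{\kappa,\sqrt{|A||B|/T}\}$. We obtain
$$\min\{R,\ V+\xi R\}\ge\tfrac18\sqrt{|B|T},\qquad V+\xi R\ge\tfrac18\min\big\{\kappa T,\sqrt{|A||B|T}\big\}.\tag{5}$$

**The Trade-off Term.** If $R>\kappa T/12$, then (5) already gives $R^2(V+\xi R)\ge\kappa|B|T^2/768$. So assume $R\le\kappa T/12$. Since $R>0$ by (5), we have $\epsilon:=3R/T\in(0,\kappa/4]$.

Write $A=\{1,\dots,|A|\}$ and $B=\{0,\dots,|B|-1\}$. For $b\ge1$, let $\tau(b)=1$ if $b$ is odd and $\tau(b)=2$ if $b$ is even. For $k\in B\setminus\{0\}$, define
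$$E_k:=\{(a,k):a\ne\tau(k)\},\qquad c:=\frac\kappa2\sum_{b\ge1}\mathbb 1_{E_b},\qquad m_k:=\frac12+\epsilon\mathbb 1_{E_k}.$$
Then $(c,m_k)$ is admissible, with target $(\tau(k),k)$ and hub $0$. Let game $0$ be $\mathsf G(c,1/2)$. In game $k$, the event (4) reads
$$\sum_t\big(1-p_1^t(\tau(k))\big)\le\frac T3,\qquad\sum_{b\ge1}T_b\le M:=\frac{2(V+\xi R)}\kappa.$$

Modify the algorithm as follows. At the first episode whose proposed policies would raise the running value of $\sum_{b\ge1}T_b$ above $M$, switch the max-player's step-1 action to $0$ permanently. The modified algorithm satisfies $\sum_{b\ge1}T_b\le M$ in every game. It agrees with the original algorithm whenever the latter satisfies (4). All probabilities below refer to the modified algorithm.

For $a\in\{1,2\}$, let $F_a:=\{\sum_tp_1^t(a)>T/2\}$. By Lemma 4, $\mathbb P_k(F_{\tau(k)})\ge3/4$ for every $k\ge1$. Since $F_1$ and $F_2$ are disjoint, $\mathbb P_0(F_a)\le1/2$ for some $a$.

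At least $\lfloor(|B|-1)/2\rfloor\ge|B|/4$ indices $k$ have $\tau(k)=a$. One of them has $\mathbb E_0T_k\le4M/|B|$. For this index, Lemma 5 gives
$$\frac34\le\frac12+\epsilon\sqrt{\frac{8M}{|B|}}.$$
Thus $M\ge|B|/(128\epsilon^2)$, that is,
$$V+\xi R\ge\frac{\kappa|B|T^2}{2304\,R^2}.$$
Averaging this bound with the two bounds on $V+\xi R$ in (5) proves the theorem. Within each family the reward and utility functions are the same, so revealing them in advance changes nothing. ∎

## C Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. Put
$$H^2(p,p'):=\sum\big(\sqrt p-\sqrt{p'}\big)^2,\qquad\mathcal E_t(z):=\langle q^z,e_t\rangle,\qquad\Lambda:=\log\frac{|\mathcal Z|}{\delta}=\tilde O(S).$$
We use the standard inequalities $\mathrm{TV}\le H\le\min\{\sqrt2,\sqrt{\mathrm{KL}}\}$.

Call episode $t$ *good* if
$$H^2\big(\hat P_t(\cdot\mid u),P(\cdot\mid u)\big)\le e_t(u)\ \text{ for all }u,\qquad\|\bar g_t-g\|_\infty,\ \|\bar h_t-h\|_\infty\le\sqrt{\iota/t}.$$
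This property is determined before episode $t$. Apply Lemma 10 to each triple and each sample size up to $T$, and apply Hoeffding's inequality to each utility entry. A union bound shows that all episodes are good, except with probability at most $3S|A||B|T(T+1)^Se^{-\iota}=\delta$.

The next four lemmas are proved in Appendix D.

**Lemma 6.** In a good episode, every $z\in\mathcal Z$ satisfies
$$|q^z-\hat q_t^z|\le D_t^z,\qquad|C(z)-\hat C_t(z)|\le\omega_t(z),$$
$$\hat{\mathcal E}_t(z)\le6L^2\mathcal E_t(z),\qquad\langle D_t^z,\sqrt{e_t}\rangle\le4SL\hat{\mathcal E}_t(z).$$
By averaging, these inequalities also hold for distributions on $\mathcal Z$.

**Lemma 7.** Every distribution $\rho$ on $\mathcal Z$ satisfies $C(\rho^\times)\le C(\rho)+2L^2\kappa$.

For $z=(\pi,\mu)$, define
$$\Psi_t(z):=J^t(\rho_t^{(1)},\mu)-J^t(\pi,\rho_t^{(2)}).$$
The played pair has the marginals of $\rho_t$ for either value of $I_t$. Hence $\Psi_t(z)$ is the conditional expected regret against $z$ in episode $t$. Moreover, $\Psi_t(\rho_t)=0$.

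**Lemma 8.** We always have $|\eta G_t|\le1$. In a good episode, for every $z\in\mathcal Z$,
$$\mathbb E_t\big[G_t(z)-\eta G_t(z)^2\big]\ge\Psi_t(z)-675\eta S^2L^2,$$
and
$$\mathbb E_t\big\langle\rho_t,G_t+\eta G_t^2\big\rangle\le675\eta S^2L^2+4L\chi SN+48SL^2\hat{\mathcal E}_t(\rho_t^\times).$$

**Lemma 9.** With probability at least $1-\delta$,
$$\sum_t\big((1-\gamma)\mathcal E_t(\rho_t)+\gamma\mathcal E_t(\rho_t^\times)\big)\le\Gamma:=2S|A||B|\iota(2+\log T)+4L\log\frac1\delta.$$

Note that $\Gamma=\tilde O(S^2|A||B|)$. We work on the event that all episodes are good and the bound of Lemma 9 holds. The four concentration bounds used below hold unconditionally, and we intersect their events with this one. Since $\gamma\le1/2$, Lemma 6 gives
$$\sum_t\hat{\mathcal E}_t(\rho_t)\le12L^2\Gamma,\qquad\sum_t\hat{\mathcal E}_t(\rho_t^\times)\le6L^2\Gamma/\gamma.\tag{6}$$

**Regret Analysis.** Represent a feasible comparator and the pair $\bar z$ by distributions $\rho^\star$ and $\bar\rho$ on $\mathcal Z$. Let
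$$\rho^\circ:=(1-\alpha/\xi)\rho^\star+(\alpha/\xi)\bar\rho.$$
Then $C(\rho^\circ)\le\beta-\alpha$. By Lemma 6, $\rho^\circ$ satisfies the constraint in step 1 in every episode.

Put $Z_t:=\langle\rho_t,e^{\eta G_t}\rangle$. Lemma 11 and the update rule give
$$\mathrm{KL}(\rho^\circ\|\tilde\rho_{t+1})\le\mathrm{KL}(\rho^\circ\|\tilde\rho_t)-\eta G_t(\rho^\circ)+\log Z_t.$$
By induction these divergences are finite, so the fallback in step 1 is never used. Summing over $t$,
$$\eta\sum_tG_t(\rho^\circ)\le\log|\mathcal Z|+\sum_t\log Z_t.\tag{7}$$

Apply Lemma 12 to $\log Z_t$, and to $-\eta G_t(z)$ for each $z$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and $\log(1+x)\le x$. With probability at least $1-2\delta$,
$$\begin{aligned}
\sum_t\log Z_t&\le\eta\sum_t\mathbb E_t\langle\rho_t,G_t+\eta G_t^2\rangle+\log\frac1\delta,\\
\eta\sum_tG_t(z)&\ge\eta\sum_t\mathbb E_t\big[G_t(z)-\eta G_t(z)^2\big]-\Lambda\qquad\text{for all }z\in\mathcal Z.
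\end{aligned}$$
Average the second inequality over $\rho^\circ$. Together with (6), (7) and Lemma 8, this yields
$$\sum_t\Psi_t(\rho^\circ)\le\frac{2\Lambda}\eta+1350\eta S^2L^2T+\frac{16\eta L^3SNT}\gamma+\frac{288SL^4\Gamma}\gamma.$$
By the choice of $\eta$ and the inequality $L\le S$, the right-hand side is
$$\tilde O\Big(LS^{3/2}\sqrt{NT/\gamma}+L^4S^3|A||B|/\gamma\Big).$$

Since $|\Psi_t|\le L$, replacing $\rho^\circ$ by $\rho^\star$ adds at most $2L\alpha T/\xi$. Finally, apply the Azuma–Hoeffding inequality and a union bound over $\mathcal Z$. With probability at least $1-\delta$, the regret against each $z\in\mathcal Z$ is at most $\sum_t\Psi_t(z)+L\sqrt{2T\Lambda}$. Averaging over $\rho^\star$ proves the regret bound for all feasible comparators at once.

**Constraint Violation Analysis.** Lemmas 6 and 7 and step 1 of the algorithm give
$$\mathbb E_tC^t(\pi^t,\mu^t)=(1-\gamma)C(\rho_t)+\gamma C(\rho_t^\times)\le\beta-\alpha+2\omega_t(\rho_t)+2L^2\kappa\gamma.$$
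By Jensen's inequality and (6),
$$\sum_t\omega_t(\rho_t)\le2L\sqrt{12L^3\Gamma T}+4L\sqrt{\iota T}=\tilde O\big(L^{5/2}S\sqrt{|A||B|T}\big).$$
Since $C^t\in[0,2L]$, the Azuma–Hoeffding inequality shows that $\sum_tC^t(\pi^t,\mu^t)$ exceeds the sum of its conditional means by at most $L\sqrt{2T\log(1/\delta)}$, with probability at least $1-\delta$. This proves the violation bound. The failure probabilities add up to $6\delta$. ∎

## D Proofs of Lemmas 6–9

We omit the index $t$ where it is clear.

*Proof of Lemma 6.* Let $q_\ell$ and $\hat q_\ell$ be the restrictions of $q^z$ and $\hat q^z$ to layer $\ell$. The next triple is a function of the next state. Data processing and the triangle inequality therefore give
$$\begin{aligned}
H(q_{\ell+1},\hat q_{\ell+1})&\le H(q_\ell\otimes P,\hat q_\ell\otimes P)+H(\hat q_\ell\otimes P,\hat q_\ell\otimes\hat P)\\
&\le H(q_\ell,\hat q_\ell)+\sqrt{\langle\hat q_\ell,e\rangle}.
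\end{aligned}$$
Passing through $q_\ell\otimes\hat P$ instead gives the same bound with $\langle q_\ell,e\rangle$. Since $q_0=\hat q_0$, the Cauchy–Schwarz inequality yields
$$H^2(q_\ell,\hat q_\ell)\le L\min\{\hat{\mathcal E}(z),\mathcal E(z)\}.\tag{8}$$

Write $f=|\sqrt{q^z}-\sqrt{\hat q^z}|$. The first claim follows from (8) and $|q^z-\hat q^z|\le2f\sqrt{\hat q^z}+f^2$.

For the second claim, $g+h\in[0,2]$ gives
$$|C(z)-\hat C(z)|\le2\sum_\ell\mathrm{TV}(q_\ell,\hat q_\ell)+2L\sqrt{\iota/t}\le\omega(z).$$
For the third, $\hat q^z\le2q^z+2f^2$ and $e\le2$ give $\hat{\mathcal E}(z)\le(2+4L^2)\mathcal E(z)$.

For the fourth, $D^z$ is supported on $S$ triples, so Cauchy–Schwarz gives
$$\langle D^z,\sqrt e\rangle\le\big(2\sqrt{SL}+\sqrt2\,SL\big)\hat{\mathcal E}(z)\le4SL\hat{\mathcal E}(z).\qquad∎$$

*Proof of Lemma 7.* Let $C^0$ be the expected total utility under $P_1\otimes P_2$. It has the form $C_1(\pi)+C_2(\mu)$, so $C^0(\rho^\times)=C^0(\rho)$. For any pair, the layer-$\ell$ occupancy measures under $P$ and under $P_1\otimes P_2$ differ by at most $\ell\kappa$ in total variation. Hence $|C-C^0|\le2\kappa\sum_{\ell<L}\ell\le L^2\kappa$. Apply this bound to both $\rho$ and $\rho^\times$. ∎

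*Proof of Lemma 8.* For $w=w^{z,\nu}$, we have $\chi w\le\hat q^z$ and $D^\nu w\le\hat q^z$. Also, $\sum_u\hat q^z(u)=L$ and $\sum_uD^z(u)\le S$. Therefore
$$|K|\le\frac{L^2}{\gamma\chi}=\frac1{4\eta},\qquad0\le W\le\sqrt2L(S+2L)+2L^2\le7SL.$$
The terms of (2) other than the two corrections have a sum of absolute value at most $15SL\le1/(2\eta)$. This proves $|\eta G_t|\le1$.

Now let the episode be good. We first analyze one correction. Let $(z',\nu)$ be either $(z^+,\nu^+)$ or $(z^-,\nu^-)$. Let $\mathbb E'$ condition on the past, and also on $\tilde\pi$ in the first case or on $\tilde\mu$ in the second. Under this conditioning $z'$ and $\nu$ are fixed, and when $I_t=1$ the played pair has law $\nu$. Put
$$w:=w^{z',\nu},\qquad\Omega:=\sum_uw(u),\qquad\Delta:=(P-\hat P)\hat v^{z'}.$$
Since $\hat v^{z'}\in[0,L]$, we have $|\Delta|\le L\min\{1,\sqrt e\}$.

Telescoping the Bellman equation of $\hat v^{z'}$ along a true trajectory gives
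$$J^t(z')-\hat J(z')=\langle q^{z'},\Delta\rangle.$$
By the definition of $K$, we have $\mathbb E'K=\langle q^\nu w,\Delta\rangle$. By Lemma 6,
$$0\le\hat q^{z'}-q^\nu w=w\,(\hat q^\nu+D^\nu+\chi-q^\nu)\le w\,(2D^\nu+\chi).$$
Together with $|q^{z'}-\hat q^{z'}|\le D^{z'}$, this bounds the bias:
$$\big|\hat J(z')+\mathbb E'K-J^t(z')\big|\le W(z',\nu)-L\chi\Omega.\tag{9}$$
Since $q^\nu w\le\hat q^{z'}\le1$, Cauchy–Schwarz over the $L$ steps bounds the second moment:
$$\mathbb E'K^2\le\frac{L^3}\gamma\langle q^\nu,w^2\rangle\le\frac{L^3}\gamma\Omega.\tag{10}$$

Use superscripts $\pm$ for the two cases. Since $\mathbb E_t[J^t(z^+)-J^t(z^-)]=\Psi_t(z)$, inequality (9) gives
$$L\chi\,\mathbb E_t[\Omega^++\Omega^-]\le\mathbb E_tG_t(z)-\Psi_t(z)\le2\,\mathbb E_t[W^++W^-]-L\chi\,\mathbb E_t[\Omega^++\Omega^-].$$
Next, $G_t^2\le3\big((15SL)^2+(K^+)^2+(K^-)^2\big)$ and $3\eta L^3/\gamma\le L\chi$. So (10) gives
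$$\eta\,\mathbb E_tG_t(z)^2\le675\eta S^2L^2+L\chi\,\mathbb E_t[\Omega^++\Omega^-].$$
These two displays prove the first inequality of the lemma. They also show that
$$\mathbb E_t\big[G_t(z)+\eta G_t(z)^2\big]\le\Psi_t(z)+675\eta S^2L^2+2\,\mathbb E_t[W^++W^-].\tag{11}$$

It remains to average (11) over $z\sim\rho_t$. For either choice of $\nu$,
$$\sum_{z'}\nu(z')w^{z',\nu}(u)\le\mathbb 1\{\hat q^\nu(u)>0\}.$$
Under $\nu^+$ the min-player's policy is fixed and deterministic, so at most $S|B|$ triples have $\hat q^{\nu^+}(u)>0$. By Lemma 6,
$$\langle\rho_t,W^+\rangle\le3L\langle D^{\nu^+},\sqrt e\rangle+2L\chi S|B|\le12SL^2\hat{\mathcal E}(\nu^+)+2L\chi S|B|.$$
The same bound holds for $W^-$, with $\nu^-$ and $|A|$. Finally, $\mathbb E_t\hat{\mathcal E}(\nu^\pm)=\hat{\mathcal E}(\rho_t^\times)$ and $\Psi_t(\rho_t)=0$. Substituting into (11) proves the second inequality. ∎

*Proof of Lemma 9.* Let $U_t:=\sum_\ell e_t(u_\ell)\in[0,2L]$, summed along the trajectory of episode $t$. Then $\mathbb E_tU_t=(1-\gamma)\mathcal E_t(\rho_t)+\gamma\mathcal E_t(\rho_t^\times)$. Each triple is visited at most once per episode, and $\iota\ge2$. Hence
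$$\sum_tU_t\le S|A||B|\Big(2+\sum_{n=1}^{T}\frac\iota n\Big)\le S|A||B|\,\iota\,(2+\log T).$$
Apply Lemma 12 to $-U_t/(2L)$, using $e^{-x}\le1-x/2$ on $[0,1]$. With probability at least $1-\delta$, this gives $\sum_t\mathbb E_tU_t\le2\sum_tU_t+4L\log(1/\delta)$. ∎

## E Proof of Corollary 3

The lower bounds follow from Theorem 1, because $\kappa T\ge\sqrt{|A||B|T}$. For (b), we also use $V+\xi R\le2R$ when $V=R$. For the upper bounds, take $\delta=1/24$ in Theorem 2.

(a) Set $\gamma=NT/(2R^2)\le1/2$. Then
$$\sqrt{NT/\gamma}=\sqrt2R,\qquad|A||B|/\gamma\le2R,\qquad\kappa\gamma T\le\kappa NT^2/R^2.$$
The middle inequality uses $|A||B|/N\le\min(|A|,|B|)\le T/R$. So there is a factor $\theta_0\ge1$ of the stated form such that the first regret term is at most $\theta_0R$, and the positive violation terms add up to at most $\theta_0(V+\xi R)$.

Take $\theta\ge(1+2L)\theta_0$ and $\alpha=\theta_0\xi R/T\le\xi$. The regret is then at most $\theta R$, and the violation is at most $\theta_0V$.

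(b) Let $Q:=\max\{\sqrt{|A||B|T},(\kappa NT^2)^{1/3}\}$. Since $N\le|A||B|\le\kappa^2T$, we have $Q\le\kappa T$. Take $\alpha=0$ and $\gamma=Q/(2\kappa T)$. Then
$$NT/\gamma\le2Q^2,\qquad|A||B|/\gamma\le2Q,\qquad\kappa\gamma T\le Q,$$
so both bounds of Theorem 2 are at most $\theta Q$.

Finally, let the factors depend on $|A|$ and $|B|$. The term $\sqrt{NT}$ in Theorem 1 then supplies the square-root lower bound for every $\kappa$. The upper bound in (a) did not use $\kappa^2T\ge|A||B|$. For (b) with $\kappa^2T<|A||B|$, take $\gamma=1/2$ and $\alpha=0$. ∎

## F Supporting Lemmas

**Lemma 10** (Cover and Thomas, 2006, Theorem 11.2.1). Let $\hat p$ be the empirical distribution of $n$ independent samples from a distribution $p$ on at most $S$ points. Then $\mathbb P(\mathrm{KL}(\hat p\|p)>x)\le(n+1)^Se^{-nx}$ for every $x>0$.

**Lemma 11** (Csiszár, 1975). Let $\mathcal K$ be a closed convex set of distributions on a finite set. Suppose that $\rho$ minimizes $\mathrm{KL}(\cdot\|\tilde\rho)$ over $\mathcal K$ and that the minimum is finite. Then $\mathrm{KL}(\rho'\|\rho)\le\mathrm{KL}(\rho'\|\tilde\rho)$ for every $\rho'\in\mathcal K$.

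**Lemma 12.** Let $U_1,\dots,U_T$ be bounded adapted random variables, and let $x>0$. With probability at least $1-e^{-x}$,
$$\sum_tU_t\le\sum_t\log\mathbb E_te^{U_t}+x.$$

*Proof.* The product $\prod_t\big(e^{U_t}/\mathbb E_te^{U_t}\big)$ has mean one. Apply Markov's inequality. ∎
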